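# Iteration Complexity of the Flip-Flop Algorithm for Tensor Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the number of sweeps that the flip-flop algorithm needs to compute the maximum likelihood estimator (MLE) of a Kronecker-structured covariance. The data are $n$ Gaussian tensors of fixed order, each with $D$ entries and largest dimension $d$. We assume $nD\ge Cd^2$, which is within a constant factor of the condition needed to define the algorithm. With high probability, from every initialization, the unmodified algorithm comes within Fisher–Rao distance $\varepsilon$ of the MLE after $O(\log^2 d\cdot\log(e\kappa)+\log(1/\varepsilon))$ sweeps. Here $\kappa$ is the condition number of the initialization relative to the true precision matrix. The previous bound was $O(d\log(e\kappa)+\log(1/\varepsilon))$, and for order three or more it required $nD\ge Cd^3$. We also show that $\Omega(\log\kappa/\log d)$ sweeps can be necessary.

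## I. Introduction

Brain imaging, climate monitoring and gene expression studies produce observations that are multiway arrays, and often only a few of them. The *tensor normal model* makes covariance estimation possible for such data by taking the covariance to be a Kronecker product with one factor per mode. Its MLE has no closed form. The standard way to compute it is the *flip-flop algorithm*, which cycles through the modes and maximizes the likelihood over one factor at a time [1], [2]. The same iteration is known as operator scaling for two modes and tensor scaling for more.

The statistical behavior of the MLE is now well understood for tensors of fixed order. Franks, Oliveira, Ramachandran and Walter [3] proved optimal error bounds when $nD\gtrsim d^3$, and He and Cheng [4] lowered the threshold to the optimal $nD\gtrsim d^2$.

Less is known about the algorithm. Consider a few $1000\times1000\times1000$ arrays. These suffice for accurate estimation, however badly conditioned the covariance is. Yet the guarantee in [3] allows on the order of $1000\log\kappa$ iterations before linear convergence begins, and [4] leaves convergence at the optimal threshold open. This raises two questions. Does flip-flop converge quickly as soon as $nD\gtrsim d^2$? Must its iteration count grow polynomially with the dimension?

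### A. Our Contributions

We answer both questions for every fixed order and every choice of dimensions. Let

$$\rho=\frac{d^2}{nD},\qquad \Lambda=1+\frac{\log d}{\log(1/\rho)} .$$

When $\rho$ is below a constant, we prove that

$$O\big(\Lambda^2\log(e\kappa)+\log^2d+\log(1/\varepsilon)\big)$$

sweeps suffice. We always have $\Lambda=O(\log d)$, and $\Lambda=O(1)$ if $nD\ge d^{2+c}$ for a fixed $c>0$. The guarantee holds simultaneously for all initializations and uses no damping or regularization. A lower bound shows that, for small samples and constant accuracy, the count is optimal up to a power of $\log d$.

### B. Relationship to Prior Work

For well-conditioned matrix data with $n$ at least of order $d$, up to logarithms, three flip-flop steps already give a good estimator [5]. For arbitrary inputs, the general bounds on tensor scaling are polynomial in the dimensions and in $1/\varepsilon$ [6].

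The closest work is [3, Theorems 2.9 and 2.10 of the arXiv version]. It proves a bound of $O(d\log(e\kappa)+\log(1/\varepsilon))$ for fixed order, choosing the mode greedily when there are three or more. A term linear in $d$ also appears in the analyses of Tyler's iteration [7], [8]. It arises because these proofs guarantee a decrease of only about $1/d$ per step until the iterates are close to the optimum. Soma and Uschmajew [9] analyze the local rate for two modes.

For the classical Sinkhorn iteration, dimension-free bounds are known under conditions on the kernel [10], [11]. Our last step adapts an idea of Chizat, Delalande and Vaškevičius [11], related to Bach's generalized self-concordance [12]: a bound on the oscillation of the potentials yields a linear rate. In our setting no useful oscillation bound is available in advance, and proving one is the main task. The key random-matrix property, (G4) below, is in the spirit of lossless dimension expansion [13]. From [4] we use the existence and location of the MLE and the curvature there.

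### C. Notational Convention and Preliminaries

The order is $K\ge2$ and the dimensions are $d=d_1\ge\dots\ge d_K\ge2$. We put $D=\prod_kd_k$, $M=nD$ and $\rho_k=d_k^2/M\le\rho$.

We write $\tau$ for the normalized trace, $\|\cdot\|$ for the spectral or Euclidean norm, and $\operatorname{cond}$ for the condition number. Projectors are orthogonal, and $\mathbb 1\{A>b\}$ denotes a spectral projector. A matrix on one mode is identified with its Kronecker product with identities on the remaining modes and on the sample index. Matrices on different modes therefore commute. We measure error by

$$\operatorname{dist}(A,B)=\|\log(B^{-1/2}AB^{-1/2})\|_F,$$

which is $\sqrt2$ times the Fisher–Rao distance.

We fix a failure probability $\eta\in(0,1/2)$. Constants $c,C$ depend only on $(K,\eta)$ and may change from line to line. The threshold $\rho_0=\rho_0(K,\eta)$ is chosen sufficiently small after all other constants.

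We use four standard facts.

1. *Telescoping* [14, Lemma 2]:
$$\bigotimes_kA_k-\bigotimes_kA_k'=\sum_kA_1\otimes\cdots\otimes A_{k-1}\otimes(A_k-A'_k)\otimes A'_{k+1}\otimes\cdots\otimes A'_K .$$
2. *Gaussian estimates* [15]. A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. A standard Gaussian $a\times b$ matrix has $\mathbb E s_{\max}\le\sqrt a+\sqrt b$ and, if $a\ge b$, $\mathbb E s_{\min}\ge\sqrt a-\sqrt b$.
3. *Nets.* Any subset of the unit ball of an $r$-dimensional normed space contains a $\nu$-net of itself of size at most $(1+2/\nu)^r$.
4. *Mirsky's inequality* [16]. The ordered singular values satisfy $g(s(A)-s(B))\le g(s(A-B))$ for every symmetric gauge function $g$.

Section II states the model. Section III shows that almost all iterates are well conditioned, and Section IV derives the iteration bounds. Section V concludes. The supporting lemmas and propositions are proved in the appendices.

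## II. System Model

We observe independent $x_1,\dots,x_n\sim\mathcal N(0,\Sigma)$, where $\Sigma=\Sigma_1\otimes\dots\otimes\Sigma_K$ is positive definite. Stack them into $x\in\mathbb R^M$ and define

$$\langle A\rangle=\frac1M\sum_{i=1}^nx_i^\top Ax_i,\qquad f(\Theta)=\langle\Theta\rangle-\tau(\log\Theta).$$

The MLE $\widehat\Theta$ of $\Sigma^{-1}$ minimizes $f$ over positive definite products $\Theta=\Theta_1\otimes\dots\otimes\Theta_K$.

*The algorithm.* Let $X_{(k)}$ be the $d_k\times(M/d_k)$ unfolding of $x$. For $W$ acting on the modes other than $k$, put

$$\Phi_k(W)=\frac{d_k}{M}X_{(k)}WX_{(k)}^\top .$$

This map is linear and order preserving, and $\tau(A\,\Phi_k(W))=\langle AW\rangle$ for $A$ on mode $k$. Writing $\Theta_{-k}=\bigotimes_{j\ne k}\Theta_j$, the *update* of mode $k$ is

$$\Theta_k\leftarrow\Phi_k(\Theta_{-k})^{-1}. \tag{1}$$

It minimizes $f$ over that factor. A *sweep* updates every mode once, in a fixed order that need not be related to the dimensions.

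An *iterate* is the value of $\Theta$ after any update. Every iterate satisfies $\langle\Theta\rangle=1$. We write $\Theta^0$ for the initialization and $\Theta^t$ for the iterate that ends sweep $t$, and we put

$$\Delta_t=f(\Theta^{t-1})-f(\Theta^t),\qquad \kappa=\operatorname{cond}(\Sigma^{1/2}\Theta^0\Sigma^{1/2}),\qquad L=\log(e\kappa).$$

For the usual choice $\Theta^0=I$, we have $\kappa=\operatorname{cond}\Sigma$.

*Whitening.* Let $G$ be an invertible Kronecker product. The substitution $x_i\to Gx_i$, $\Theta\to G^{-\top}\Theta G^{-1}$ commutes with (1), preserves $\operatorname{dist}$, and shifts $f$ by a constant. All lemmas, propositions and proofs therefore take $\Sigma=I$.

**Lemma 1** (He and Cheng [4, Theorem 1, Lemma 2, (4.3) and (7.4)]). *There is a universal $\gamma>0$ such that, if $\rho\le\rho_0$, the following holds with probability at least $1-\eta/2$. The MLE exists, is unique, and satisfies $e^{-1}I\preceq\widehat\Theta\preceq eI$. Moreover, for all traceless symmetric $H_k$ on modes $k=1,\dots,K$, and $H=\sum_kH_k$,*

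$$\langle\widehat\Theta^{1/2}H^2\widehat\Theta^{1/2}\rangle\ge\gamma\sum_k\tau(H_k^2).$$

## III. Conditioning Results

In this section we control the extreme eigenvalues of the iterates.

**Theorem 1.** *Suppose $\rho\le\rho_0$. With probability at least $1-\eta$, the following holds for every initialization and every update order. All but at most $C\Lambda^2L$ of the indices $t\ge1$ satisfy*

$$\log\operatorname{cond}(\Sigma^{1/2}\Theta^t\Sigma^{1/2})\le C\log d .$$

### A. Discussion

The direct estimate from (1) is $\operatorname{cond}\Theta_k\lesssim\prod_{j\ne k}\operatorname{cond}\Theta_j$. For $K\ge3$ it allows large eigenvalues in two modes to multiply and pass to a third. The objective gives little control over this, because one eigenvalue carries weight only $1/d_k$ in $\tau(\log\Theta)$. Theorem 1 shows that such amplification cannot persist on Gaussian data.

### B. Proof Outline

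The total decrease of $f$ after the first sweep is $O(L)$, so all but $O(L)$ sweeps make little progress. We show that in such sweeps most eigenvalues of each factor are comparable, and the exceptionally large ones shrink by a factor $O(\rho)$. We prove this first for modes $k\ge3$ and then for modes 1 and 2. In any other sweep, the large eigenvalues grow by at most $d^K$. A counting argument completes the proof.

We begin with the properties of the data that we need. They are proved in Appendix C.

**Lemma 2.** *There is a constant $C_0\ge1$ such that, with*

$$\alpha=\frac1{1600K^2C_0},\qquad\beta=\frac{\alpha}{2K+3},$$

*the following hold with probability at least $1-\eta/2$ whenever $\rho\le\rho_0$.*

- **(G1)** *$\frac34I\preceq\Phi_k(I)\preceq\frac54I$ for all $k$. In particular, $\langle I\rangle\le2$.*
- **(G2)** *For all projectors $P,Q$ on distinct modes $k,j$,*
$$\langle PQ\rangle\le C_0\big(\tau(P)\tau(Q)+\rho_k\tau(P)+\rho_j\tau(Q)\big).$$
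- **(G3)** *For all projectors $P_k$ with $\tau(P_k)\ge\beta$, we have $\langle P_1\otimes\dots\otimes P_K\rangle\ge\beta^K/2$.*
- **(G4)** *Let $k\ge3$. For each $j\notin\{1,k\}$, let $S_j$ be any projector on mode $j$ with $\tau(S_j)\le\rho/(400K)$. Let $V$ be the projector on mode 1 onto*
$$\{v\in\mathbb R^d:\ S_jX_{(1)}^\top v=0\text{ for all }j\notin\{1,k\}\}.$$
*Then $\Phi_k(V)\succeq I/100$.*

Property (G4) is what prevents amplification. After we discard every direction of mode 1 reached by the subspaces $S_j$, each direction of mode $k$ keeps a constant fraction of its mass.

Taking $P$ of rank one in (G2) gives, for a projector $Q$ on mode $j\ne k$,

$$\|\Phi_k(Q)\|\le C_0(2\tau(Q)+\rho)\quad\text{if } j\ge3,\text{ or if } j=2\text{ and }k\ge3. \tag{2}$$

Indeed, in these cases some third mode has dimension at least $d_j$, so $d_k\rho_j\le1$.

From now on we work on the events of Lemmas 1 and 2 and assume $\rho\le\alpha$. The remaining statements of this section are deterministic and are proved in Appendix A.

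For an iterate, define

$$R_k=\Theta_k^{1/2}\Phi_k(\Theta_{-k})\Theta_k^{1/2}.$$

Then $\tau(R_k)=1$, and $R_k=I$ just after mode $k$ is updated. Fix an eigenbasis of each factor when it is created, and let $\mu_k$ be the diagonal of $R_k/d_k$ in that basis. It is a probability vector. Its Hellinger distance from uniform is

$$\operatorname{hel}_k=\Big(\sum_i\big(\sqrt{\mu_k(i)}-d_k^{-1/2}\big)^2\Big)^{1/2}.$$

**Lemma 3.** *At $\Theta^1$ and at every later iterate, the following hold for all $k$.*

*(a) $d^{1-K}I\preceq R_k\preceq dI$. Consequently, $d^{-1}\Theta_k^{t-1}\preceq\Theta^t_k\preceq d^{K-1}\Theta_k^{t-1}$ for $t\ge2$.*

*(b) $\operatorname{hel}_k^2$ is at most $K$ times the decrease of $f$ since mode $k$ was last updated.*

Let $q(\Theta_k)$ be the $\lceil\beta d_k\rceil$-th largest eigenvalue of $\Theta_k$, and put $\bar\Theta_k=\Theta_k/q(\Theta_k)$. Define

$$b_0=\frac{\beta^{K+1}}2,\qquad b_1=\frac{4}{\beta b_0^{K-1}},\qquad U_k=\mathbb 1\{\bar\Theta_k<b_0\},\qquad S_k=\mathbb 1\{\bar\Theta_k>b_1\}.$$

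**Definition 1.** An iterate is *regular* if $\tau(U_k)\le\alpha$ for all $k$ and $\beta\le\prod_kq(\Theta_k)\le2\beta^{-K}$. A sweep $t\ge5$ is *calm* if $\Delta_{t-3},\dots,\Delta_t$ are all at most $\beta^2/(2K)$.

If a regular iterate is produced by updating mode $k$, then (1) gives

$$\beta\,\Phi_k(\bar\Theta_{-k})\preceq\bar\Theta_k^{-1}\preceq2\beta^{-K}\,\Phi_k(\bar\Theta_{-k}). \tag{3}$$

**Lemma 4.** *If sweep $t$ is calm, every iterate produced in sweeps $t-2$, $t-1$ and $t$ is regular.*

**Lemma 5.** *If an update of mode $k$ produces a regular iterate, then $\tau(S_k)\le\rho/(400K)$.*

The next two propositions give the contraction of the large eigenvalues.

**Proposition 1.** *There is a constant $b_2$ such that, for every calm sweep $t$ and every $k\ge3$,*

$$\|\bar\Theta_k^t\|\le b_2\max\{1,\rho\|\bar\Theta_k^{t-1}\|\}.$$

**Proposition 2.** *There is a constant $b_3$ with the following property. Suppose sweep $t$ is calm and $\|\bar\Theta_j^s\|\le b_2$ for all $j\ge3$ and $s\in\{t-2,t-1,t\}$. Then, for $k\in\{1,2\}$,*

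$$\tau(\bar\Theta_k^t)\le b_3\max\{1,\rho\,\tau(\bar\Theta_k^{t-1})\}.$$

*Proof of Theorem 1.* The first update optimizes the overall scale, among other things. Hence

$$f(\Theta^1)\le1+\log\langle\Theta^0\rangle-\tau(\log\Theta^0)\le1+\log(2\kappa).$$

By Lemma 1, $f(\widehat\Theta)=1-\tau(\log\widehat\Theta)\ge0$. Therefore

$$\sum_{t\ge2}\Delta_t\le f(\Theta^1)-f(\widehat\Theta)\le2L, \tag{4}$$

and all but $CL$ sweeps are calm.

By (G1), one update increases $\operatorname{cond}\Theta$ to at most $2(\operatorname{cond}\Theta)^2$. Thus $\|\bar\Theta_k^1\|\le\operatorname{cond}\Theta^1\le e^{CL}$. Lemma 3(a) and monotonicity of eigenvalues give $\bar\Theta_k^t\preceq d^K\bar\Theta_k^{t-1}$ for $t\ge2$.

We use the following counting fact. Let $1\le b\le\rho^{-1/2}$, and suppose a positive sequence satisfies

- $z_1\le e^{CL}$ and $z_t\le d^Kz_{t-1}$ for all $t\ge2$;
- $z_t\le b\max\{1,\rho z_{t-1}\}$ except at $N$ indices.

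Then $z_t\le b$ for all but $C(L+\Lambda N)$ indices. To see this, put $a_t=\max\{0,\log(z_t/b)\}$. At an exceptional index, $a_t$ rises by at most $K\log d$. At any other index, it either equals zero or falls by at least $\frac12\log(1/\rho)$. Since $a_t\ge0$, there are at most $2(a_1+NK\log d)/\log(1/\rho)$ such falls.

Apply this fact to $z_t=\|\bar\Theta_k^t\|$ for $k\ge3$, using Proposition 1. The hypotheses of Proposition 2 then fail for at most $C\Lambda L$ sweeps. Apply it again to $z_t=\tau(\bar\Theta_k^t)$ for $k\le2$. We conclude that all but $C\Lambda^2L$ sweeps are calm and satisfy $\|\bar\Theta_k^t\|\le Cd$ for every $k$.

At the end of such a sweep, Lemma 3(a), regularity and (G1) give

$$\bar\Theta_k^{-1}\preceq d^{K-1}\cdot2\beta^{-K}\Phi_k(\bar\Theta_{-k})\preceq Cd^{2K}I .$$

Hence $\log\operatorname{cond}\Theta^t\le C\log d$. ∎

## IV. Iteration Complexity Results

We now turn Theorem 1 into a convergence guarantee and give a lower bound.

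**Theorem 2.** *Suppose $\rho\le\rho_0$. With probability at least $1-\eta$, the following holds for every initialization, every update order and every $\varepsilon\in(0,1]$. We have $\operatorname{dist}(\Theta^t,\widehat\Theta)\le\varepsilon$ whenever*

$$t\ge C\Big(\Lambda^2\log(e\kappa)+\log^2d+\log\frac1\varepsilon\Big).$$

**Theorem 3.** *Suppose $\rho\le\rho_0$ and $n$ is smaller than the dimension of the mode updated first. For every $\kappa\ge1$ there is a Kronecker covariance with condition number $\kappa$ for which the following holds with probability at least $1-2\eta$. Flip-flop started at the identity has $\operatorname{dist}(\Theta^t,\widehat\Theta)>1$ whenever*

$$1\le t<\frac{\log\kappa}{K^2\log d}-C .$$

### A. Discussion

First, the sample condition cannot be weakened by more than a constant factor. If $nD<d^2$, then $X_{(1)}$ has fewer than $d$ columns and the inverse in (1) does not exist.

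Second, a sweep costs $O(nDd)$ arithmetic operations, the usual cost of forming the Gram matrix of the largest mode. Theorem 2 shows that computing the MLE costs only logarithmic factors more. For small enough $\varepsilon$, the output inherits the statistical guarantees of [4].

Third, for $K\ge3$ and equal dimensions we have $\rho\le1/d$, so $\Lambda\le2$. For large $d$, a single observation then suffices, and the count is $O(\log\kappa+\log^2d+\log(1/\varepsilon))$.

Table I compares the bounds.

**Table I.** Iteration counts for fixed $K$. The upper bounds omit the additive $\log(1/\varepsilon)$.

| Result | Sample condition | Iterations |
|---|---|---|
| [3], $K=2$ | $nD\gtrsim d^2\operatorname{polylog}d$ | $O(d\log(e\kappa))$ |
| [3], $K\ge3$, greedy order | $nD\gtrsim d^3$ | $O(d\log(e\kappa))$ |
| Theorem 2, cyclic order | $nD\gtrsim d^2$ | $O(\log^2d\cdot\log(e\kappa))$ |
| Theorem 2, cyclic order | $nD\gtrsim d^{2+c}$ | $O(\log\kappa+\log^2d)$ |
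| Theorem 3 | $nD\gtrsim d^2$, $n<d_K$ | $\Omega(\log\kappa/\log d)$ |

### B. Proof Outline

We show that a sweep removes a fraction of the optimality gap inversely proportional to the logarithm of the condition number. This needs curvature only at the MLE.

Let $F_t=f(\Theta^t)-f(\widehat\Theta)$. Since $\langle\Theta^t\rangle=\langle\widehat\Theta\rangle=1$, we can write

$$\widehat\Theta^{-1/2}\Theta^t\widehat\Theta^{-1/2}=e^{H-F_tI},\qquad H=\sum_kH_k,$$

where $H_k$ is traceless and symmetric on mode $k$. Put $\ell_t=\sum_k\|H_k\|$. By Lemma 1,

$$\ell_t\le2+\log\operatorname{cond}\Theta^t. \tag{5}$$

The next lemma is proved in Appendix B.

**Lemma 6.** *For $t\ge2$,*

$$F_t\le C(1+\ell_t)\Delta_t,\qquad \ell_t^2\le Cd(1+\ell_t)F_t,\qquad \operatorname{dist}(\Theta^t,\widehat\Theta)^2\le CD(1+\ell_t)F_t .$$

*Proof of Theorem 2.* The sequence $F_t$ is nonincreasing, and $F_1\le2L$ by (4). By Theorem 1, (5) and Lemma 6, all but $C\Lambda^2L$ sweeps satisfy

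$$F_t\le\frac{F_{t-1}}{1+c/\log d}.$$

Hence $F_t\le1/d$ after at most

$$C\Lambda^2L+C\log d\cdot\log(2Ld)\le C(\Lambda^2L+\log^2d)$$

sweeps.

From then on, the second inequality of Lemma 6 gives $\ell_t\le C$. The first then gives $F_t\le F_{t-1}/(1+c)$. By the third, a further $C\log(eD/\varepsilon)$ sweeps suffice. Finally, $\log D\le K\log d$. ∎

*Proof of Theorem 3.* Let $j$ be the mode updated first and put $s=\kappa^{1/(K-1)}$. Take $\Sigma_j=I$ and $\Sigma_k=\operatorname{diag}(s,1,\dots,1)$ for $k\ne j$. After whitening, the data are standard Gaussian and $\Theta^0$ equals this Kronecker product.

Let $Z$ be the $d_j\times n$ submatrix of $X_{(j)}$ in which all other mode indices equal 1. With probability at least $1-\eta$ we have $\|Z\|^2\ge c$. Since $M/d_j\le d^K$,

$$\|\Phi_j(\Theta^0_{-j})\|\ge cs^{K-1}d^{-K}.$$

Because $n<d_j$, there is a unit vector $v$ with $Z^\top v=0$. Every column outside $Z$ has weight at most $s^{K-2}$, so (G1) gives $v^\top\Phi_j(\Theta^0_{-j})v\le2s^{K-2}$.

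Thus $\operatorname{cond}\Theta_j^1\ge csd^{-K}$, and Lemma 3(a) yields $\operatorname{cond}\Theta^t\ge csd^{-Kt}$. If $\operatorname{dist}(\Theta^t,\widehat\Theta)\le1$, then Lemma 1 gives $\operatorname{cond}\Theta^t\le e^4$. This forces $Kt\log d\ge\log s-C$, which proves the claim. ∎

## V. Conclusion

We have shown that, for tensors of any fixed order, cyclic flip-flop computes the MLE at the optimal sample threshold in a number of sweeps polylogarithmic in the dimension. The linear dependence on $\log\kappa$ is necessary for small samples.

Three questions remain. Our constants, including $\rho_0$, are not polynomial in $K$, unlike those in [3] and [4]. The upper and lower bounds on the coefficient of $\log\kappa$ differ by a factor of up to $\log^3d$. Finally, the analysis does not cover the greedy choice of modes for $K\ge3$.

## Appendix A

*Proof of Lemma 3.* Updating mode $j$ at an iterate replaces $\Theta_j$ by $\Theta_j^{1/2}R_j^{-1}\Theta_j^{1/2}$.

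(a) Since $\tau(R_j)=1$, we have $R_j\preceq dI$, so the new factor dominates $\Theta_j/d$. Just after mode $k$ is updated, $R_k=I$. Each of the next $K-1$ updates shrinks $\Phi_k(\Theta_{-k})$ by a factor of at most $d$. Hence $R_k\succeq d^{1-K}I$. The bounds on $\Theta_k^t$ follow from the update formula.

(b) Let $y=\Theta^{1/2}x/\sqrt M$. Then $y^\top Ay=\tau(AR_j)$ for $A$ on mode $j$. Also, $\sqrt{\mu_k(i)}$ is the norm of the $i$-th mode-$k$ slice of $y$ in the chosen basis.

An update of mode $j\ne k$ replaces $y$ by $OR_j^{-1/2}y$, where $O$ is orthogonal on mode $j$. The matrix $O$ does not affect the mode-$k$ slice norms. The squared change in the vector $\sqrt{\mu_k}$ is therefore at most

$$\|y-R_j^{-1/2}y\|^2=\tau\big((R_j^{1/2}-I)^2\big)\le\tau(R_j-I-\log R_j)=-\tau(\log R_j).$$

The right side is the decrease of $f$ in this update. The vector $\mu_k$ is uniform just after mode $k$ is updated, and fewer than $K$ updates have occurred since. The triangle and Cauchy–Schwarz inequalities finish the proof. ∎

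*Proof of Lemma 4.* At any such iterate, Lemma 3(b) gives $\operatorname{hel}_k\le\beta$. Each $\mu_k$ is therefore within $\beta$ of uniform in total variation.

Put $q=\prod_kq(\Theta_k)$ and $P_k=\mathbb 1\{\bar\Theta_k\ge1\}$. Then $\tau(P_k)\ge\beta$, so (G3) gives

$$1=\langle\Theta\rangle\ge q\langle P_1\otimes\dots\otimes P_K\rangle\ge q\beta^K/2 .$$

This is the upper bound on $q$.

Let $e_i$, for $i=(i_1,\dots,i_K)$, be the product eigenbasis of $\Theta$. Its eigenvalues are $\theta(i)=q\prod_k\bar\theta_k(i_k)$, where $\bar\theta_k$ lists the eigenvalues of $\bar\Theta_k$. The probability measure $\mu(i)=\theta(i)\langle e_ie_i^\top\rangle$ has marginals $\mu_k$.

We have $\mu(\theta<\beta)\le\beta\langle I\rangle\le2\beta$. Less than a fraction $\beta$ of the eigenvalues of $\bar\Theta_k$ exceed 1, so $\mu(\bar\theta_k>1)\le2\beta$. Thus, with $\mu$-probability at least $1-(2K+2)\beta>0$, we have $\theta\ge\beta$ and $\bar\theta_k\le1$ for all $k$.

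On this event, $q\ge\beta$ and $\bar\theta_k\ge\theta/q\ge b_0$ for every $k$. Passing from $\mu_k$ to the uniform measure gives $\tau(U_k)\le(2K+3)\beta=\alpha$. ∎

*Proof of Lemma 5.* The projectors $U_j$ commute, so

$$\bar\Theta_{-k}\succeq b_0^{K-1}\prod_{j\ne k}(I-U_j)\succeq b_0^{K-1}\Big(I-\sum_{j\ne k}U_j\Big).$$

By (3) and (G1),

$$\bar\Theta_k^{-1}\succeq\frac4{b_1}\Big(\frac34I-\sum_{j\ne k}\Phi_k(U_j)\Big).$$

Take the normalized trace against $S_k$ and use $\tau(S_k\bar\Theta_k^{-1})\le\tau(S_k)/b_1$. With (G2), this gives

$$\tfrac12\tau(S_k)\le\sum_{j\ne k}\langle S_kU_j\rangle\le KC_0\big(2\alpha\,\tau(S_k)+\alpha\rho\big).$$

Since $2KC_0\alpha\le1/4$, we obtain $\tau(S_k)\le4KC_0\alpha\rho=\rho/(400K)$. ∎

*Proof of Proposition 1.* Let $\Theta$ be the iterate produced by updating mode $k$ in sweep $t$. Let $\Theta'$ be the iterate produced by the most recent earlier update of mode 1. Then $\Theta_1'=\Theta_1$ and $\Theta'_k=\Theta_k^{t-1}$.

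Every factor of $\Theta'$ was created in sweeps $t-2$ through $t$. By Lemmas 4 and 5, the projectors $S_j'=\mathbb 1\{\bar\Theta'_j>b_1\}$ satisfy $\tau(S'_j)\le\rho/(400K)$. Let $V$ be the projector that (G4) associates with the $S'_j$, $j\notin\{1,k\}$.

Take a unit vector $v$ in the range of $V$. For each $j\notin\{1,k\}$, the vector $X_{(1)}^\top v$ lies in the spectral subspace on which $\bar\Theta'_j\preceq b_1I$. Also $\bar\Theta_k'\preceq b_1I+\|\bar\Theta'_k\|S'_k$. By (G1) and (2),

$$v^\top\Phi_1(\bar\Theta'_{-1})v\le b_1^{K-2}\,v^\top\Phi_1(\bar\Theta'_k)v\le b_1^{K-2}\big(2b_1+3C_0\rho\|\bar\Theta'_k\|\big).$$

Applying (3) at $\Theta'$ gives $\|V\bar\Theta_1^{-1}V\|\le w$, where $w=C\max\{1,\rho\|\bar\Theta_k^{t-1}\|\}$. Equivalently, $\|\bar\Theta_1^{-1/2}V\|^2\le w$, that is, $\bar\Theta_1\succeq V/w$.

At the iterate $\Theta$ we therefore have

$$\bar\Theta_{-k}\succeq\frac{b_0^{K-2}}{w}\,V\prod_{j\notin\{1,k\}}(I-U_j)\succeq\frac{b_0^{K-2}}{w}\Big(V-\sum_{j\notin\{1,k\}}U_j\Big).$$

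By (G4), $\Phi_k(V)\succeq I/100$. By (2), $\sum_{j\notin\{1,k\}}\|\Phi_k(U_j)\|\le3KC_0\alpha\le1/200$. Now (3) gives $\bar\Theta_k^{-1}\succeq\beta b_0^{K-2}I/(200w)$, as required. ∎

*Proof of Proposition 2.* Let $\{k,l\}=\{1,2\}$, and let $\Theta$ be the iterate produced by updating mode $k$ in sweep $t$. Its factor $\Theta_l$ was computed from $\Theta_k^{t-1}$ and from factors with $\|\bar\Theta_j\|\le b_2$ for $j\ge3$. Applying (3) and (G1) to that update gives

$$\tau(\bar\Theta_l^{-1})\le2\beta^{-K}b_2^{K-2}\langle\bar\Theta_k^{t-1}\rangle\le C\,\tau(\bar\Theta_k^{t-1}). \tag{6}$$

For $y\ge1$, put $P_y=\mathbb 1\{\bar\Theta_k>b_1y\}$ and $Q_y=\mathbb 1\{\bar\Theta_l<b_0/y\}$. Regularity gives $\tau(Q_y)\le\alpha$, and

$$\bar\Theta_{-k}\succeq\frac{b_0^{K-1}}y\Big(I-Q_y-\sum_{j\ge3}U_j\Big).$$

By (3), (G1) and (2),

$$\bar\Theta_k^{-1}\succeq\frac4{b_1y}\Big(\frac12I-\Phi_k(Q_y)\Big).$$

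Taking the normalized trace against $P_y$ and using (G2) gives

$$\tfrac14\tau(P_y)\le\langle P_yQ_y\rangle\le C_0\big(2\alpha\,\tau(P_y)+\rho\,\tau(Q_y)\big).$$

Hence $\tau(P_y)\le8C_0\rho\,\tau(Q_y)$. Integrating over $y$,

$$\tau(\bar\Theta_k)\le b_1+b_1\int_1^\infty\tau(P_y)\,dy\le b_1+8C_0b_0b_1\,\rho\,\tau(\bar\Theta_l^{-1}).$$

Together with (6), this proves the proposition. ∎

## Appendix B

*Proof of Lemma 6.* Change coordinates so that $\widehat\Theta=I$. Lemma 3 remains valid, because its proof uses no distributional property of the data. In these coordinates $\Phi_k(I)=I$, so $\langle I\rangle=1$ and $\langle H\rangle=0$.

Drop the index $t$ and put $h^2=\sum_k\tau(H_k^2)$. Lemma 1 gives $\langle H^2\rangle\ge\gamma h^2$. The function $\varphi(s)=\log\langle e^{sH}\rangle$ is a cumulant generating function. It is therefore convex, with $\varphi(0)=0$ and $\varphi(1)=F$.

Take $s=1/(1+\ell)$. We have $e^z\ge1+z+z^2/3$ for $|z|\le1$, and $\log(1+z)\ge3z/4$ for $0\le z\le1/3$. Thus $\varphi(s)\ge\gamma s^2h^2/4$, and convexity gives

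$$F\ge\frac{\varphi(s)}s\ge\frac{\gamma h^2}{4(1+\ell)}. \tag{7}$$

The second claim follows from (7) and $\ell^2\le Kdh^2$. The third follows from (7), $\operatorname{dist}^2=D(h^2+F^2)$ and $F\le\ell$.

For the first claim, let $h_k(i)$ be the eigenvalues of $H_k$. Convexity and tracelessness give

$$F\le\varphi'(1)=\sum_k\sum_i\big(\mu_k(i)-1/d_k\big)h_k(i).$$

Use the identity $a-b=(\sqrt a-\sqrt b)^2+2\sqrt b(\sqrt a-\sqrt b)$, Cauchy–Schwarz, and the bound $\operatorname{hel}_k^2\le K\Delta$ from Lemma 3(b). We obtain

$$F\le\sum_k\Big(\operatorname{hel}_k^2\|H_k\|+2\operatorname{hel}_k\sqrt{\tau(H_k^2)}\Big)\le K\ell\Delta+2Kh\sqrt\Delta .$$

By (7), the last term is at most $F/2+8K^2(1+\ell)\Delta/\gamma$. Rearranging proves the claim. ∎

## Appendix C

*Proof of Lemma 2.* For each property we exclude an event of probability at most $\eta/8$.

**(G1).** The matrix $X_{(k)}$ is standard Gaussian, with aspect ratio $\rho_k\le\rho$ and at least $1/\rho$ columns. The claim follows from the Gaussian estimates once $\rho_0$ is small.

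**(G2).** Fix ranks $r,s\ge1$. For $A\in\mathbb R^{r\times d_k}$ and $B\in\mathbb R^{s\times d_j}$ of spectral norm at most 1, let $Z(A,B)$ be the norm of $x$ after applying $A$ and $B$ on modes $k$ and $j$. This is 1-Lipschitz in $x$, with mean at most $\sqrt{rsM/(d_kd_j)}$.

By bilinearity, $\sup Z$ is at most twice the maximum over a pair of $1/4$-nets. There are at most $9^{rd_k+sd_j}$ pairs of net points. Hence

$$\sup Z\le2\sqrt{\frac{rsM}{d_kd_j}}+2a\sqrt{rd_k+sd_j}$$

except with probability $(9e^{-a^2/2})^{rd_k+sd_j}$. For a large constant $a$, these probabilities sum to at most $\eta/8$ over all $r,s,k,j$. Squaring and dividing by $M$ gives (G2) with $C_0=8a^2$.

**(G3).** For fixed projectors, $M\langle\bigotimes_kP_k\rangle$ is chi-squared with at least $\beta^KM$ degrees of freedom. It is below $\frac34\beta^KM$ with probability at most $e^{-\beta^KM/64}$.

Take $\nu$-nets of the admissible projectors in spectral norm, with $\nu=\beta^K/(8K)$. There are at most $(3/\nu)^{K\rho M}$ tuples of net points. Since $M\ge1/\rho$, a union bound applies for small $\rho_0$. By telescoping and (G1), passing to the net changes $\langle\bigotimes_kP_k\rangle$ by at most $2K\nu=\beta^K/4$.

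**(G4).** Fix $k\ge3$. Write $X=X_{(1)}$ and $m=M/(dd_k)$. For a unit vector $u\in\mathbb R^{d_k}$, put $S_k=uu^\top$ for the duration of this proof. Define the following projectors on $\mathbb R^{M/d}$:

$$\Pi=I-\prod_{j\notin\{1,k\}}(I-S_j),\qquad\Pi_+=I-\prod_{j\ge2}(I-S_j)=\Pi+S_k(I-\Pi).$$

The rank $r$ of $\Pi$ is at most $(M/d)\rho/400=d/400$. The rank of $\Pi_+$ is $r+m'$, where $m/2\le m'\le m$. Both $r$ and $m'$ depend only on the ranks of the $S_j$.

For every $j\ge2$,

$$d_j^2\,\tau(S_j)\le\rho\,md,\qquad \frac Md\,\tau(S_j)\le\max\{m,d\}. \tag{8}$$

For $j\ne k$, this follows from $\tau(S_j)\le\rho$ and $d_j\le\min\{m,d\}$. For $j=k$, it follows from $\tau(S_k)=1/d_k$ and $\rho\,md=d^2/d_k$.

*Reduction to singular values.* Let $\phi(G)=(\sum_{i>r}s_i(G)^2)^{1/2}$ be the Frobenius distance from $G$ to the matrices of rank at most $r$. We have $VX\Pi=0$ and $\operatorname{rank}(I-V)\le r$. Therefore

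$$md\cdot u^\top\Phi_k(V)u=\|VXS_k\|_F^2\ge\|VX\Pi_+\|_F^2\ge\phi(X\Pi_+)^2 .$$

It suffices to show that $\phi(X\Pi_+)\ge\sqrt{md}/10$ for all admissible tuples $(S_j)_{j\ge2}$.

*A fixed tuple.* The matrix $X\Pi_+$ has the same nonzero singular values as a standard Gaussian $d\times(r+m')$ matrix $G$.

- If $m'\le d/8$, then $\phi(G)\ge\sqrt{m'}\,s_{\min}(G)$, so $\mathbb E\phi\ge\frac12\sqrt{dm'}$.
- If $m'>d/8$, then $\phi(G)\ge\|G\|_F-\sqrt r\,\|G\|$, so
$$\mathbb E\phi\ge\Big(\sqrt{2/\pi}-\frac{\sqrt8+\sqrt2}{20}\Big)\sqrt{dm'}\ge\tfrac12\sqrt{dm'} .$$

In both cases $\mathbb E\phi\ge\sqrt{md}/3$. Since $\phi$ is 1-Lipschitz,

$$\mathbb P\big(\phi(X\Pi_+)<\sqrt{md}/5\big)\le e^{-md/120}. \tag{9}$$

*Continuity in each factor.* Let $(S_j')$ be another tuple with the same ranks, and let $\Pi'_+$ be its projector. Put $\bar m=\min\{m,d\}$, and let $\|G\|_{(\bar m)}$ be the Euclidean norm of the $\bar m$ largest singular values of $G$. Only the indices $r+1,\dots,r+\bar m$ can contribute to $\phi(X\Pi_+)$ or $\phi(X\Pi'_+)$.

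Let $T_j$ project onto the range of $S_j-S_j'$, so that $\tau(T_j)\le2\tau(S_j)$. Mirsky's inequality and telescoping give

$$|\phi(X\Pi_+)-\phi(X\Pi_+')|\le\|X(\Pi_+-\Pi'_+)\|_{(\bar m)}\le\sum_{j\ge2}\|XT_j\|_{(\bar m)}\,\|S_j-S'_j\| .$$

Maximizing over rank-$\bar m$ projectors $P$ on mode 1, and using (G2) and (8),

$$\|XT_j\|^2_{(\bar m)}=\max_PM\langle PT_j\rangle\le C_0\Big(\bar m\frac Md\tau(T_j)+d\bar m+d_j^2\tau(T_j)\Big)\le5C_0\,md .$$

Put $\nu=1/(10K\sqrt{5C_0})$. Moving each $S_j$ by at most $\nu$ then changes $\phi$ by at most $\sqrt{md}/10$.

*Union bound.* Covering orthonormal frames shows that the rank-$r_j$ projectors on mode $j$ have a $\nu$-net of size at most $(5/\nu)^{r_jd_j}$. By (8), $r_jd_j\le\rho\,md$. There are also at most $e^{K\rho md}$ choices of ranks. By (9), the probability that some tuple of net points fails is at most

$$\exp\Big(K\rho\,md\log\frac{5e}\nu-\frac{md}{120}\Big).$$

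Since $md\ge1/\rho$, this is below $\eta/(8K)$ for small $\rho_0$. A union bound over $k$ completes the proof. ∎
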